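\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X_{T,L}(\Delta)}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{range}}

\begin{document}
\title{List Identification of Linear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear operator whose spreading function has unknown support of area $\Delta$ can be stably identified from one input-output measurement if $\Delta\le1/2$. For $1/2<\Delta<1$, guarantees have been available for almost all operators only. We determine what is possible in this range for all operators. We give one explicit probing signal under which distinct operators with a common response satisfy $\sum_k(1-\Delta_k)\le1$, where the $\Delta_k$ are their support areas. The supports may be arbitrary measurable sets, and for compact supports the relation is stable. Hence a response leaves at most $\ell$ candidates when $\Delta<\ell/(\ell+1)$, and no probing signal achieves this stably beyond that threshold. For every fixed $\Delta<1$ we also give a periodic Dirac train and a polynomial-time algorithm that finds all candidates. Finally, a random time-frequency offset of the probing signal leaves the true operator as the only candidate with probability one, whichever operator it is.
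\end{abstract}

\section{Introduction}
A linear time-varying system $H$ maps a probing signal $x$ to
\begin{equation}
(Hx)(t)=\iint s_H(\tau,\nu)\,x(t-\tau)e^{2\pi i\nu t}\,d\nu\,d\tau ,
\label{eq:io}
\end{equation}
where $s_H$ is its spreading function. Kailath \cite{Kai} and Bello \cite{Bel} found that the possibility of recovering $H$ from $Hx$ is governed by the area $\Delta$ of the support of $s_H$. For known support the threshold is $\Delta=1$, as proved in \cite{KP,PW06}.

Heckel and B\"olcskei \cite{HB11,HB13} studied supports that are unknown unions of cells of a grid. They showed that all operators are stably identifiable exactly when $\Delta\le1/2$, and that almost all operators are identifiable when $\Delta<1$. The second result requires the pieces of $s_H$ in the different cells to be linearly independent, which already fails for simple operators \cite[Sec.~3]{HB13}.

This leaves open what a measurement reveals about an arbitrary operator with $1/2<\Delta<1$. How many operators can explain the same response? The obvious bound is the number of possible supports, which grows without limit as the grid is refined. Can these operators be found without searching through the supports, and can the true one be singled out?

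\paragraph*{Contributions}
We answer these three questions. The number of candidates can be held to $\lfloor1/(1-\Delta)\rfloor$, stably and by one signal that serves all grids and all $\Delta<1$. This number is optimal whenever $1/(1-\Delta)$ is not an integer. Thus the threshold $1/2$ is the first of the thresholds $1/2,2/3,3/4,\dots$, and the worst-case price of not knowing the support is about $\log_2\frac1{1-\Delta}$ bits. The bound follows from an inequality that involves no grid at all. We then give a polynomial-time recovery algorithm for all operators and every fixed $\Delta<1$. Lastly, we show that randomizing two parameters of the probing signal turns ``almost all operators'' into ``every operator, almost surely,'' with a stability constant that does not depend on the operator.

\paragraph*{Relation to previous work}
Pfander and Walnut \cite{PW16} obtained the threshold $1/2$ for more general unknown supports, and Vla\v{c}i\'c, Aubel, and B\"olcskei \cite{VAB} obtained its analogue for discrete spreading functions. We know of no earlier stable guarantee for all operators beyond $1/2$.

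Several of our ideas come from list decoding. There the ratio $\ell/(\ell+1)$ appears in the generalized Singleton bound \cite{ST}. Chen and Zhang \cite{CZ} showed that folded Reed--Solomon codes \cite{GR} approach this bound. Lemma~\ref{le:part} adapts their combinatorial argument, our determinants are analogues of the folded Wronskian \cite{GK}, and our algorithm follows the linear-algebraic strategy of Guruswami and Wang \cite{GW}. In identification, however, the code cannot be chosen: it is the set of operators that annihilate $x$. Our point is that small time-frequency shifts act on this set as a folding, and that Gaussian weights turn its elements into meromorphic functions.

The use of a quasicrystal is inspired by Matei and Meyer \cite{MM}. Bertolini et al.\ \cite{BFLT} recently proved completeness of exponentials by combining a Cauchy transform along orbits with the ergodic theorem and Jensen's formula. Lemma~\ref{le:core} is a vector-valued argument of this kind, in the setting of Gaussian interpolation \cite{SW}. The link between periodized Gaussians and theta functions is developed in \cite{ABHLS}.

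\paragraph*{Notation}
We write $|S|$ for the area of a planar set and for the cardinality of a finite set, and $1_S$ for the indicator function. Norms of functions are $L^2$ norms. The field of meromorphic functions on $\C$ is $\cM$.

\section{Problem Formulation}
Identify $(\tau,\nu)$ with $z=\tau+i\nu$ and put
\[
(W(z)x)(t)=e^{-\pi i\tau\nu}e^{2\pi i\nu t}x(t-\tau).
\]
Then
\begin{equation}
W(z)W(z')=e^{\pi i\im(z\overline{z'})}W(z+z'),
\label{eq:weyl}
\end{equation}
and \eqref{eq:io} reads $H=\int\eta_H(z)W(z)\,dz$ with $\eta_H=e^{\pi i\tau\nu}s_H$.

As in \cite{KP,PW06,HB13}, a probing signal is a tempered distribution $x$ such that $\langle W(z)x,g\rangle$ is bounded in $z$ for each Schwartz function $g$. Every translation-bounded measure qualifies, and $Hx$ is a tempered distribution whenever $s_H\in L^1$. We set $\|H\|=\|s_H\|$ and $\Delta(H)=|\{s_H\ne0\}|$. For bounded measurable $S$, the space $\cH_S$ consists of the operators with $s_H\in L^2$ vanishing outside $S$.

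\subsubsection*{The grid model}
Given $T>0$ and an integer $L\ge1$, divide $[0,TL)\times[0,1/T)$ into $L^2$ cells of size $T\times\frac1{TL}$. For a set $\Gamma$ of cells, let $M_\Gamma$ be their union, which has area $|\Gamma|/L$. The class studied in \cite{HB11} is
\[
\cX=\bigcup_{|\Gamma|\le\Delta L}\cH_{M_\Gamma}.
\]

\subsection{List Identifiability}
\begin{definition}
Let $\ell\ge1$. A probing signal $x$ \emph{stably $\ell$-identifies} a set $\mathcal Q$ of operators if there are $\alpha,\beta\in(0,\infty)$ such that $\|Hx-H'x\|\le\beta\|H-H'\|$ for all $H,H'\in\mathcal Q$, and
\begin{equation}
\alpha\min_{k\ne n}\|H_k-H_n\|\le\max_{k,n}\|H_kx-H_nx\|
\label{eq:list}
\end{equation}
for all $H_0,\dots,H_\ell\in\mathcal Q$.
\end{definition}

For $\ell=1$ this is stable identification as defined in \cite{HB11}. In general, \eqref{eq:list} implies that at most $\ell$ operators in $\mathcal Q$ share a response. It also controls noise. Among the operators with $\|Hx-y\|\le\varepsilon$, at most $\ell$ can have mutual distances above $2\varepsilon/\alpha$. So all of them lie in $\ell$ balls of radius $2\varepsilon/\alpha$.

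\section{Main Results}
We first recall the converse for known support.

\begin{theorem}[\cite{KP,PW06}, {\cite[Thm.~2.7]{PW16}}]
If $S$ is bounded and open and $|S|>1$, then no probing signal stably $1$-identifies $\cH_S$.
\label{th:known}
\end{theorem}

Our universal probing signal is the translation-bounded measure
\[
x_*(t)=2^{1/4}\!\sum_{m,n\in\Z}e^{-\frac\pi3(n-\sqrt2m)^2}\,
\delta\Big(t-\frac{m+\sqrt2n}{\sqrt3}\Big).
\]

\begin{theorem}
If $\Delta<\ell/(\ell+1)$, then $x_*$ stably $\ell$-identifies $\cX$ for all $T$ and $L$. If $\Delta>\ell/(\ell+1)$ and $L$ is sufficiently large, then no probing signal stably $\ell$-identifies $\cX$.
\label{th:threshold}
\end{theorem}

The positive part is a consequence of the following grid-free result. By analogy with value distribution theory we call it a defect relation.

\begin{theorem}
Let $\ell\ge1$.
\begin{enumerate}
\item If $H_0,\dots,H_\ell$ are distinct operators with integrable spreading functions and $H_0x_*=\dots=H_\ell x_*$, then
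\[
\sum_{k=0}^\ell\big(1-\Delta(H_k)\big)\le1 .
\]
\item If $S_0,\dots,S_\ell$ are compact and $\sum_k(1-|S_k|)>1$, then there is $\alpha>0$ such that \eqref{eq:list} holds with $x=x_*$ for all $H_k\in\cH_{S_k}$.
\end{enumerate}
\label{th:defect}
\end{theorem}

The supports in the first part need not be closed or bounded. For computation we use a periodic signal.

\begin{theorem}
Let $r\ge3$ be an integer and $\Delta\le1-2/r$. For all $T,L$ there is an explicit periodic Dirac train $x_r$ under which at most $r-1$ operators in $\cX$ share a response. Their supports can be computed from a correlation matrix of the response in $(rL)^{O(r)}$ arithmetic operations. Each operator is then obtained by applying a pseudo-inverse.
\label{th:alg}
\end{theorem}

The remaining ambiguity disappears under a random offset. Let $\mu\in\C$ be random, with any fixed probability density, and known to the receiver.

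\begin{theorem}
\begin{enumerate}
\item Let $x=x_*$ and $\Delta<1$, or let $x=x_r$ and $\Delta\le1-2/r$. For each $\varepsilon>0$ there is $\alpha>0$ such that, for every $H\in\cX$, with probability at least $1-\varepsilon$,
\begin{equation}
\|(H-H')W(\mu)x\|\ge\alpha\|H-H'\|
\label{eq:rand}
\end{equation}
holds for all $H'\in\cX$. In particular, the algorithm of Theorem~\ref{th:alg} recovers $H$ from $HW(\mu)x_r$ with probability one.
\item Let $s_H\in L^2$ have compact support. With probability one, no $H'\ne H$ in any space $\cH_Q$, with $Q$ compact and $|Q|<1$, satisfies $H'W(\mu)x_*=HW(\mu)x_*$.
\end{enumerate}
\label{th:rand}
\end{theorem}

Theorem~\ref{th:rand} is compatible with the converse in Theorem~\ref{th:threshold} because $H$ is fixed before $\mu$ is drawn.

These results have three limitations. We do not decide the endpoint $\Delta=\ell/(\ell+1)$ for $\ell\ge2$. As in \cite{HB11}, the stability constants depend on the grid, or on the sets $S_k$, and we do not estimate them. Also as in \cite{HB11}, the algorithm is analyzed for noiseless data and exact arithmetic.

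\section{Necessity in Theorem~\ref{th:threshold}}
Let $\Delta>\ell/(\ell+1)$. Take $L+1$ cells, with union $S$, and divide them as evenly as possible into $\ell+1$ groups, with unions $P_0,\dots,P_\ell$. For large $L$ we have $|S\setminus P_k|\le\Delta$ for all $k$.

Suppose that $x$ stably $\ell$-identifies $\cX$. Given $G\in\cH_S$, define $H_k$ by
\[
s_{H_k}=\sum_{n=0}^\ell(k-n)\,1_{P_n}s_G .
\]
This function vanishes on $P_k$, so $H_k\in\cX$. Since $H_k-H_n=(k-n)G$, \eqref{eq:list} gives $\alpha\|G\|\le\ell\|Gx\|$. The upper bound on single cells gives $\|Gx\|\le\beta\sqrt{L+1}\,\|G\|$. So $x$ stably $1$-identifies $\cH_S$. The interior of $S$ has area $1+1/L$, which contradicts Theorem~\ref{th:known}.\hfill$\blacksquare$

\section{Sufficiency in Theorem~\ref{th:threshold}}
We prove Theorem~\ref{th:defect} in three steps. First, a two-dimensional Zak transform turns $Hx_*=0$ into a family of linear relations among Gaussians. Second, the hypothesis on the areas is turned into a dimension inequality. Third, we show that this inequality excludes such relations.

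\subsection{Reduction to Gaussians}
For Gaussian integers $m,n\in\Z[i]$ put
\[
\lambda=\frac{m+\sqrt2n}{\sqrt3},\qquad
\lambda'=\frac{n-\sqrt2m}{\sqrt3},\qquad p_\lambda=\overline{\lambda'} .
\]
The numbers $\lambda$ form a dense subgroup $\Lambda$ of $\C$. The map $\lambda\mapsto p_\lambda$ is well defined, additive, and injective, and has dense range. The pairs $(\lambda,\lambda')$ form a lattice $\tilde\Lambda\subset\C^2$, a rotated copy of $\Z[i]^2$. Let $\cD$ be the corresponding rotated unit cube. For a sequence $a=(a_\lambda)_{\lambda\in\Lambda}$ define
\[
(\cG a)(w)=\sum_\lambda a_\lambda\,e^{-\pi|w|^2/2-\pi|p_\lambda|^2/2-\pi wp_\lambda}.
\]
The exponential has modulus $e^{-\pi|w+\lambda'|^2/2}$. The next lemma is proved in the appendix.

\begin{lemma}
There are signs $\chi(\lambda)=\pm1$ with the following property. For $\eta=\eta_H\in L^1$ put
\begin{align*}
a_\lambda(z)&=\chi(\lambda)e^{-\pi i\im(z\bar\lambda)}\eta(z+\lambda),\\
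Y(z,w)&=(\cG a(z))(w).
\end{align*}
Then $|Y|$ is $\tilde\Lambda$-periodic, and $Hx_*=0$ implies $Y=0$ a.e. If $S$ is compact and $H\in\cH_S$, then
\[
\|Hx_*\|=\|Y\|_{L^2(\cD)}\le\beta_S\|H\| .
\]
\label{le:zak}
\end{lemma}

We also need the density formula for model sets (see \cite{Moo}). If $B\subset\C$ has finite area, then for almost every $z$
\begin{equation}
\lim_{R\to\infty}\frac{|\{\lambda:\ |\lambda'|\le R,\ z+\lambda\in B\}|}{\pi R^2}=|B| .
\label{eq:dens}
\end{equation}
If $B$ is bounded and its boundary has area zero, this holds for every $z$. Indeed, translations in $w$ act uniquely ergodically on $\C^2/\tilde\Lambda$ because $\Lambda$ is dense. The two statements follow from the ergodic theorems of Wiener and Weyl, applied to the periodization of $1_B(z)1_{\{|w|\le1\}}$.

\subsection{A Dimension Inequality}
Let sets $S_0,\dots,S_\ell$ and an index set $J\subseteq\{0,\dots,\ell\}$ be given. Let $V$ be the quotient of $\C^J$ by the constant vectors. Put $I(z)=\{k\in J:z\in S_k\}$, and let $E(z)\subseteq V$ consist of the classes of the vectors that vanish outside $I(z)$.

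\begin{lemma}
If $\sum_k|S_k|<\ell$, then there is $J$ with $|J|\ge2$ such that
\begin{equation}
\int\dim(E(z)\cap F)\,dz<\dim F
\label{eq:dim}
\end{equation}
for every nonzero subspace $F\subseteq V$. The same holds for any other measure in place of area.
\label{le:part}
\end{lemma}

\begin{IEEEproof}
For a nonempty index set $P$ put
\[
\omega_z(P)=\min\big(|\{k\in P:z\in S_k\}|,\ |P|-1\big)
\]
and $\omega(P)=\int\omega_z(P)\,dz$. The full index set satisfies $\omega(P)<|P|-1$, and singletons do not. Let $J$ be a minimal set that satisfies this inequality.

Let $d=\dim F$, and let $\tilde F\subseteq\C^J$ be the preimage of $F$. The coordinate functionals $e_k$ on $\tilde F$ are nonzero, since $\tilde F$ contains the constants, and they span its dual. Choose a basis $e_{k_0},\dots,e_{k_d}$ among them. Put $k$ into $P_n$ if $n$ is the least index with $e_k\in\operatorname{span}(e_{k_0},\dots,e_{k_n})$. This partitions $J$ into $d+1\ge2$ nonempty sets. Any choice of at most one functional from each part is linearly independent.

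We claim that
\[
\dim(E(z)\cap F)\le\omega_z(J)-\sum_{n=0}^d\omega_z(P_n).
\]
Let $t$ be the number of parts that are not contained in $I(z)$. If $t=0$, the right side equals $d$. If $t\ge1$, it equals $d+1-t$, and vanishing outside $I(z)$ imposes at least $t$ independent conditions on $\tilde F$. This proves the claim.

By minimality, $\omega(P_n)\ge|P_n|-1$. Integration therefore bounds the left side of \eqref{eq:dim} strictly by $|J|-1-\sum_n(|P_n|-1)=d$.
\end{IEEEproof}

\subsection{Absence of Relations}
We give $V$ the norm of the orthogonal complement of the constants, and we let $\cG$ act on $V$-valued sequences.

\begin{lemma}
Let the $S_k$ have finite area, and assume \eqref{eq:dim}. For almost every $z$ the following holds. If $a_\lambda\in E(z+\lambda)$ for all $\lambda$, if $\sum_\lambda\|a_\lambda\|(1+|\lambda'|)^{-4}<\infty$, and if $\cG a=0$, then $a=0$. If the $S_k$ are finite unions of squares, this holds for every $z$.
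\label{le:core}
\end{lemma}

\begin{IEEEproof}
Take $z$ such that \eqref{eq:dens} holds for all sets in the countable ring generated by the $\Lambda$-translates of the $S_k$. Suppose that $a\ne0$. Let $F$ be the span of the $a_\lambda$, and identify it with $\C^d$.

\emph{Step 1: a meromorphic function with Gaussian decay.}
Put $b_\lambda=a_\lambda e^{-\pi|p_\lambda|^2/2}$. By \eqref{eq:dens}, the points $p_\lambda$ with $b_\lambda\ne0$ have no accumulation point. So
\[
f(w)=\sum_\lambda\frac{b_\lambda}{w-p_\lambda}
\]
is a nonzero $F$-valued meromorphic function with residues $b_\lambda$. The assumption $\cG a=0$ says that $\sum_\lambda b_\lambda e^{up_\lambda}=0$ for all $u\in\C$. Hence
\[
\sum_\lambda\frac{b_\lambda e^{u(p_\lambda-w)}}{w-p_\lambda}
\]
has zero derivative in $u$, and so equals $f(w)$ for every $u$. The choice $u=\pi\bar w$ gives
\begin{equation}
\|f(w)\|\le e^{-\pi|w|^2/2}g(w),
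\label{eq:decay}
\end{equation}
where
\[
g(w)=\sum_\lambda\|a_\lambda\|\frac{e^{-\pi|w-p_\lambda|^2/2}}{|w-p_\lambda|}.
\]
The summability of $a$ implies $\int_{|w|\le R}g=O(R^4)$.

\emph{Step 2: a nonzero determinant.}
For every $\varepsilon>0$ there are $\lambda_1,\dots,\lambda_d\in\Lambda$ with $|\lambda_n|\le\varepsilon$ and
\[
\Psi(w)=\det\big[f(w+p_{\lambda_1}),\dots,f(w+p_{\lambda_d})\big]\not\equiv0 .
\]
To see this, let $\cV_n\subseteq\cM^d$ be the span over $\cM$ of the functions $f(\cdot+p_\lambda)$ with $|\lambda|\le n\varepsilon/d$. These spaces increase with $n$, and $\dim\cV_0=1$. So $\cV_n=\cV_{n+1}$ for some $n<d$. Then $\cV_n$ is invariant under translation by $p_\lambda$ whenever $|\lambda|\le\varepsilon/d$. Such $\lambda$ generate $\Lambda$, because $\Lambda$ is dense.

The basis of $\cV_n$ in reduced row echelon form is unique. Its entries therefore have all the $p_\lambda$ as periods, and so they are constant. The complex span of this constant basis contains all values of $f$, and hence all $b_\lambda$. Thus $\dim\cV_n=d$, as required.

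\emph{Step 3: the poles of $\Psi$.}
All poles of $\Psi$ are among the points $p_\lambda$. At $p_\lambda$, the $n$th column has at most a simple pole, with residue $b_{\lambda+\lambda_n}$. By constant column operations, the order of the pole of $\Psi$ is at most the rank of these $d$ residues. Put
\[
B=\bigcup_{k\in J}\bigcup_{n=1}^d\big((S_k-\lambda_n)\setminus S_k\big).
\]
If $z+\lambda\notin B$, then $I(z+\lambda+\lambda_n)\subseteq I(z+\lambda)$, so all the residues lie in $E(z+\lambda)\cap F$. The order is therefore at most $\rho(z+\lambda)$, where
\[
\rho=\dim(E(\cdot)\cap F)+d\,1_B .
\]
Translation is continuous in $L^1$, so $|B|\to0$ as $\varepsilon\to0$. By \eqref{eq:dim} we may fix $\varepsilon$ such that $\rho_0=\int\rho<d$. By \eqref{eq:dens}, $\Psi$ has at most $(\rho_0+o(1))\pi R^2$ poles in $|w|\le R$, counted with order.

\emph{Step 4: Jensen's formula.}
Let $m(R)$ be the mean of $\log|\Psi|$ on $|w|=R$. Step 3 and Jensen's formula give
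\[
m(R)\ge-(\rho_0+o(1))\pi R^2/2 .
\]
By Step 1, there are arbitrarily large $R$ for which the mean of $\sum_ng(w+p_{\lambda_n})$ on $|w|=R$ is $O(R^4)$. For these $R$, Hadamard's inequality, \eqref{eq:decay}, and the concavity of the logarithm give
\[
m(R)\le-d\pi R^2/2+O(\log R).
\]
This contradicts $\rho_0<d$.
\end{IEEEproof}

\subsection{Completion of the Proof}
In both parts of Theorem~\ref{th:defect} we will have sets $S_k$ with $\sum_k|S_k|<\ell$, such that $\eta_{H_k}$ vanishes outside $S_k$. Take $J$ from Lemma~\ref{le:part}, and let $\eta(z)\in V$ be the class of $(\eta_{H_k}(z))_{k\in J}$. Then $\eta(z)\in E(z)$. Define the $V$-valued quantities $a(z)$ and $Y$ as in Lemma~\ref{le:zak}, so that $a_\lambda(z)\in E(z+\lambda)$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:defect}, part 1]
Suppose that the inequality fails, and put $S_k=\{\eta_{H_k}\ne0\}$. Then $\sum_k|S_k|<\ell$. All differences $H_k-H_n$ annihilate $x_*$, so $Y=0$ a.e. The periodic function
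\[
\sum_\lambda\|\eta(z+\lambda)\|(1+|w+\lambda'|)^{-4}
\]
is integrable over $\cD$. Hence, for almost every $z$, the sequence $a(z)$ satisfies the summability condition of Lemma~\ref{le:core}, and the continuous function $\cG a(z)$ vanishes. So $a(z)=0$. Taking $\lambda=0$ gives $\eta=0$ a.e. Thus the $H_k$ with $k\in J$ coincide, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:defect}, part 2]
Enlarge the $S_k$ to finite unions of closed squares, keeping $\sum_k|S_k|<\ell$. With sums over the pairs $k<n$ in $J$, we have
\begin{align*}
|J|\,\|\eta\|^2&=\sum\|H_k-H_n\|^2,\\
|J|\,\|Y\|_{L^2(\cD)}^2&=\sum\|H_kx_*-H_nx_*\|^2 .
\end{align*}
It therefore suffices to prove $\|\eta\|\le C\|Y\|_{L^2(\cD)}$. We use weak limits, in the manner of Beurling.

If there is no such $C$, then for each $n$ there is an $\eta$ with $\|\eta\|=1$ and $\|Y\|_{L^2(\cD)}\le1/n$. Consider the periodic functions
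\begin{align*}
m_0(z,w)&=\sum_{|w+\lambda'|\le1}\|\eta(z+\lambda)\|^2,\\
m_1(z,w)&=\sum_\lambda\|\eta(z+\lambda)\|^2(1+|w+\lambda'|)^{-3},\\
m_2(z,w)&=\int_\C\|Y(z,w+v)\|^2e^{-|v|^2}\,dv .
\end{align*}
Their integrals over $\cD$ are $\pi$, $\pi$, and at most $\pi/n^2$. So there is a point $(z_n,w_n)\in\cD$ at which
\[
m_1+n^2m_2<3m_0<\infty .
\]
Put $a^{(n)}=a(z_n)/\sqrt{m_0(z_n,w_n)}$.

Since $\cD$ and the $S_k$ are bounded, all $a^{(n)}$ are supported in one set $\{\lambda:|\lambda|\le C_1\}$. The corresponding points $\lambda'$ are uniformly separated. The bound on $m_1$ gives $\|a^{(n)}_\lambda\|\le C_2(1+|\lambda'|)^{3/2}$. Pass to a subsequence along which $z_n\to z$ and $a^{(n)}\to a$ coordinatewise.

The limit $a$ satisfies the summability condition. It is nonzero, because every $a^{(n)}$ has norm at least one on a fixed finite set. The $S_k$ are closed, so $I(z_n+\lambda)\subseteq I(z+\lambda)$ for large $n$, and hence $a_\lambda\in E(z+\lambda)$. Finally, $\cG a^{(n)}\to\cG a$ locally uniformly, and $m_2/m_0<3/n^2$ forces $\cG a=0$. This contradicts Lemma~\ref{le:core}.
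\end{IEEEproof}

If $\Delta<\ell/(\ell+1)$, part 2 applies to the closures of any $\ell+1$ sets $M_\Gamma$ with $|\Gamma|\le\Delta L$. There are finitely many such choices, so one $\alpha$ serves them all. The upper bound comes from Lemma~\ref{le:zak}. This proves Theorem~\ref{th:threshold}.

\section{Recovering the Spreading Function}
\label{sec:alg}
We now prove Theorem~\ref{th:alg}. Put $K=3r^2$, $N=LK^2$, and $T'=T/K$, and let
\[
x_r(t)=\sum_{k\in\Z}c_k\,\delta(t+kT'),\qquad
c_k=\sum_{n\equiv k\ (\mathrm{mod}\ N)}e^{-\pi n^2/N}.
\]
Each cell of the $(T,L)$ grid is a \emph{block} of $K\times K$ cells of the finer $(T',N)$ grid.

We apply the reduction of \cite[Sec.~V]{HB11} on the fine grid. Up to a constant factor, the Zak transform maps the response isometrically to a $\C^N$-valued function
\begin{equation}
\mathbf z(t,\nu)=\mathbf A\,\mathbf s(t,\nu)
\label{eq:sys}
\end{equation}
on one fine cell. Up to unimodular factors, the entries of $\mathbf s$ are the restrictions of $s_H$ to the fine cells $(k,m)$, $0\le k,m<LK$. The column $(k,m)$ of $\mathbf A$ has entries $c_{k-p}e^{2\pi ipm/N}$, $0\le p<N$.

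\subsection{Theta Functions}
Say that a meromorphic function $h$ has \emph{type} $n\in\Z$ if
\[
h(u+1)=h(u),\qquad h(u+i)=e^{\pi n-2\pi inu}h(u).
\]
Types add under multiplication. A nonzero function of type $n$ has $n$ more zeros than poles modulo $\Z[i]$. For $n\ge1$, the entire functions of type $n$ form a space $\Theta_n$ with basis
\[
\vartheta_{p,n}(u)=\sum_{q\equiv p\ (\mathrm{mod}\ n)}e^{-\pi q^2/n+2\pi iqu},\qquad0\le p<n .
\]
We use two standard consequences of the Riemann--Roch theorem and Serre duality on $\C/\Z[i]$ \cite{For}. In both, the points are distinct modulo $\Z[i]$.
\begin{itemize}
\item[(a)] The values of a function in $\Theta_n$ can be prescribed arbitrarily at any $n-1$ or fewer points.
\item[(b)] If $P$ is finite and $\sum_{u\in P}v_u\vartheta(u)=0$ for all $\vartheta\in\Theta_N$, then some function of type $-N$ has at most simple poles at the points $u\in P$, with residues $v_u$, and no other poles modulo $\Z[i]$.
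\end{itemize}

Completing the square gives
\[
c_{k-p}e^{2\pi ipm/N}=e^{-\pi k^2/N}\vartheta_{p,N}\Big(\frac{m-ik}N\Big).
\]
Let $P$ be the set of the $NL$ points $(m-ik)/N$. After rescaling the unknowns, an equation $\mathbf y=\mathbf A\mathbf v$ becomes
\begin{equation}
y(\vartheta)=\sum_{u\in P}v_u\vartheta(u)\qquad(\vartheta\in\Theta_N),
\label{eq:func}
\end{equation}
where the functional $y$ is known. By (a), any $N-1$ columns of $\mathbf A$ are linearly independent. Call $v$ \emph{admissible} if it is supported in at most $\Delta L$ blocks. We first find all admissible solutions of \eqref{eq:func}.

\subsection{One Measurement Vector}
Consider the $(r+1)^2$ shifts $\sigma=(a+ib)/N$ with integers $0\le a,b\le r$. The points of $P^+=\bigcup_\sigma(P+\sigma)$ are distinct modulo $\Z[i]$, since $LK+r\le N$. Put
\begin{align*}
(U_\sigma\vartheta)(u)&=e^{2\pi ibu}\vartheta(u+\sigma),\\
v^\sigma_{u+\sigma}&=e^{2\pi ibu}v_u,\\
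f^\sigma(u+\sigma)&=e^{2\pi ibu}f(u),
\end{align*}
with $v^\sigma=0$ outside $P+\sigma$. The map $U_\sigma$ preserves type $N$, and $f\mapsto f^\sigma$ preserves type $-N$. If $f$ has residues $v$, then $f^\sigma$ has residues $v^\sigma$. If $v$ solves \eqref{eq:func}, then
\[
y(U_\sigma\vartheta)=\sum_{u\in P^+}v^\sigma_u\vartheta(u).
\]

Put $d=N/r$. For admissible $v$, the union of the supports of the $v^\sigma$ has size at most
\begin{equation}
\Delta L(K+r)^2\le\Big(1-\frac2r\Big)\Big(1+\frac1{3r}\Big)^2N<N-d .
\label{eq:size}
\end{equation}
The following counterpart of Step 2 in Lemma~\ref{le:core} is proved in the appendix.

\begin{lemma}
Let $f=(f_1,\dots,f_n)$ have linearly independent components of type $-N$, whose poles modulo $\Z[i]$ are simple and lie in $P$. Then the span of the vectors $f^\sigma$ over $\cM$ has dimension at least $\min(n,r)$.
\label{le:rank}
\end{lemma}

The algorithm has three steps.
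\begin{enumerate}
\item Compute the space $\mathcal R$ of all tuples $(h_\sigma)$ of functions in $\Theta_d$ such that
\[
\sum_\sigma y\big(U_\sigma(h_\sigma g)\big)=0\quad\text{for all }g\in\Theta_{N-d}.
\]
\item Compute the affine space $\mathcal A$ of all solutions $v$ of \eqref{eq:func} such that
\[
\sum_\sigma h_\sigma(u)v^\sigma_u=0\quad\text{for all }u\in P^+,\ (h_\sigma)\in\mathcal R.
\]
\item For each set of at most $r-1$ coordinates, check whether exactly one $v\in\mathcal A$ vanishes on it. If so, and if $v$ is admissible, output $v$.
\end{enumerate}

\begin{lemma}
The algorithm outputs all admissible solutions of \eqref{eq:func}, and there are at most $r-1$ of them.
\label{le:alg}
\end{lemma}

\begin{IEEEproof}
\emph{Every admissible solution $v$ lies in $\mathcal A$.} For $(h_\sigma)\in\mathcal R$, the vector $(\sum_\sigma h_\sigma(u)v_u^\sigma)_{u\in P^+}$ annihilates $\Theta_{N-d}$. By \eqref{eq:size} it has fewer than $N-d$ nonzero entries, so it vanishes by (a).

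\emph{The dimension of $\mathcal A$ is at most $r-1$.} Take $n$ linearly independent differences of elements of $\mathcal A$. By (b), they are the residues of the components of a vector $f$ as in Lemma~\ref{le:rank}. For $(h_\sigma)\in\mathcal R$, the function $\sum_\sigma h_\sigma f^\sigma$ is entire and has the negative type $d-N$. Hence it is zero.

Counting unknowns and equations in the first step gives
\[
\dim_\C\mathcal R\ge(r+1)^2d-(N-d)=\big((r+1)^2-r+1\big)d .
\]
If $\mathcal R$ spans a space of dimension $\varrho$ over $\cM$, then some $\varrho$ of the coordinates $h_\sigma$ determine its elements, and so $\dim_\C\mathcal R\le\varrho d$. Thus the $(r+1)^2$ vectors $f^\sigma$ satisfy at least $(r+1)^2-r+1$ relations that are independent over $\cM$. Their span has dimension at most $r-1$, and Lemma~\ref{le:rank} gives $n\le r-1$.

\emph{The third step finds $v$.} By (a), $v$ is the only element of $\mathcal A$ that vanishes wherever $v$ does. At most $\dim\mathcal A$ of these conditions suffice to single it out.

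\emph{The number of solutions.} Suppose that there are $r$ distinct admissible solutions. Give each point of $P^+$ mass $1/N$, and let $S_k$ be the union of the shifted supports of the $k$th solution. By \eqref{eq:size}, the masses of these sets sum to less than $r-1$. So Lemma~\ref{le:part} applies with $\ell=r-1$.

The solutions indexed by $J$ define a nonzero $V$-valued vector that annihilates $\Theta_N$. Let $F$ be the span of its entries and $n=\dim F\le r-1$. By (b), these entries are the residues of an $F$-valued function $f$ with linearly independent components. By Lemma~\ref{le:rank}, some $n$ of the $f^\sigma$ have a nonzero determinant. This determinant has type $-nN$, and hence at least $nN$ poles. But its pole at $u$ has order at most $\dim(E(u)\cap F)$, and these numbers sum to less than $nN$ by \eqref{eq:dim}. This is a contradiction.
\end{IEEEproof}

\subsection{The Full Response}
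Let $\mathbf Z=\int\mathbf z\mathbf z^H$ be the correlation matrix of \eqref{eq:sys}. We may assume $\mathbf Z\ne0$, since otherwise $H=0$. For $|\Gamma|\le\Delta L$, the submatrix $\mathbf A_\Gamma$ formed by the blocks in $\Gamma$ has full column rank. An operator in $\cH_{M_\Gamma}$ has the observed response if and only if
\begin{equation}
\ran(\mathbf Z)\subseteq\ran(\mathbf A_\Gamma).
\label{eq:test}
\end{equation}
In that case it is unique, and it is given by $\mathbf s=\mathbf A_\Gamma^\dagger\mathbf z$.

We reduce to single vectors by a deterministic form of the device in \cite{ME}. Take a basis $\mathbf y_0,\dots,\mathbf y_{R-1}$ of $\ran(\mathbf Z)$ and put $\mathbf y(\kappa)=\sum_n\kappa^n\mathbf y_n$. Run the algorithm on $\mathbf y(1),\dots,\mathbf y(NL)$. For each output, record its set $\Gamma$ of active blocks if this set satisfies \eqref{eq:test}.

Let $H\in\cX$ have the observed response, and let $\Gamma$ be its exact set of active cells. Then $\mathbf A_\Gamma^\dagger\mathbf y(\kappa)$ is an admissible solution for $\mathbf y(\kappa)$. Its restriction to each block in $\Gamma$ is a nonzero polynomial in $\kappa$ of degree less than $N$. So for some $\kappa\le NL$ no such restriction vanishes, and $\Gamma$ is recorded.

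Distinct operators with the observed response give distinct linear maps $\mathbf A_\Gamma^\dagger$ on $\ran(\mathbf Z)$. They therefore give distinct admissible solutions for a generic vector in this range. By Lemma~\ref{le:alg}, there are at most $r-1$ of them.

Altogether we solve $N^{O(r)}$ linear systems of size polynomial in $N$. Their coefficients are computed from $\mathbf Z$ and from constants that depend only on $r$ and $L$. This proves Theorem~\ref{th:alg}.

\section{Identification of Every $H$ by a Random Offset}
Write $\Phi\eta=\int\eta(z)W(z)x\,dz$ and $e_\mu(z)=e^{2\pi i\im(z\bar\mu)}$. By \eqref{eq:weyl},
\begin{equation}
HW(\mu)x=W(\mu)\,\Phi(e_\mu\eta_H).
\label{eq:mod}
\end{equation}
So the offset modulates the spreading function and leaves its support unchanged.

\begin{lemma}
Let $S\ne\emptyset$ and $Q$ be bounded measurable sets, and let $\Phi$ be bounded on $L^2(S\cup Q)$. Suppose that every point of $\bar S$ has an open neighborhood $B$ such that $\Phi$ is bounded below on $L^2(Q\cup(S\cap B))$. Then for each $\varepsilon>0$ there is $\alpha>0$ such that, for every $H\in\cH_S$, with probability at least $1-\varepsilon$, \eqref{eq:rand} holds for all $H'\in\cH_Q$.
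\label{le:rand}
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the projection onto the orthogonal complement of $\Phi L^2(Q)$. For $\zeta\in L^2(S\setminus Q)$ put $q_\zeta(\mu)=\|\Pi\Phi(e_\mu\zeta)\|^2$. We claim that there is $t>0$ with
\[
\Pr\big[q_\zeta(\mu)<t\|\zeta\|^2\big]\le\varepsilon\quad\text{for all }\zeta .
\]

Otherwise there are unit vectors $\zeta_n$ with $\Pr[q_{\zeta_n}<1/n]>\varepsilon$. Since $S$ is bounded, the $q_{\zeta_n}$ extend to entire functions of the two coordinates of $\mu$, and these extensions are locally uniformly bounded. By Montel's theorem, a subsequence converges locally uniformly to an entire function $q$. If $q\not\equiv0$, its real zero set has area zero, and the probabilities tend to zero along the subsequence. Hence $q\equiv0$.

It follows that $\Pi\Phi(g\zeta_n)\to0$ for every trigonometric polynomial $g$. By uniform approximation on $\bar S$, the same holds for every continuous $g$. If $g$ is supported in one of the neighborhoods $B$, then
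\[
\|\Pi\Phi(g\zeta_n)\|=\inf_{\xi\in L^2(Q)}\|\Phi(g\zeta_n-\xi)\|\ge c_B\|g\zeta_n\|
\]
with $c_B>0$, because $\zeta_n$ vanishes on $Q$. A finite partition of unity on $\bar S$ now gives $\zeta_n\to0$. This contradiction proves the claim.

Given $H$, write $\eta_H=\eta_1+\zeta$ with $\eta_1=1_Q\eta_H$, and assume $q_\zeta(\mu)\ge t\|\zeta\|^2$. For $H'\in\cH_Q$, let $D$ be the left side of \eqref{eq:rand}. By \eqref{eq:mod},
\[
D=\|\Phi(e_\mu(\eta_1-\eta_{H'}))+\Phi(e_\mu\zeta)\| .
\]
Applying $\Pi$ gives $\sqrt t\,\|\zeta\|\le D$. The bounds on $\Phi$ then give $\|\eta_1-\eta_{H'}\|\le C(D+\|\zeta\|)$. Together these prove \eqref{eq:rand}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rand}]
For $x=x_*$, Lemma~\ref{le:rand} applies to all compact $S$ and $Q$ with $|Q|<1$. Indeed, $|Q\cup\bar B|<1$ for small $B$, and the lower bound follows from Theorem~\ref{th:defect} with $\ell=1$, $S_0=Q\cup\bar B$, and $S_1$ a point.

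For $x=x_r$, the lemma applies to $S=[0,TL)\times[0,1/T)$ and $Q=M_\Gamma$ with $|\Gamma|\le\Delta L$. Here a small $B$ meets at most four fine cells, and $\Delta N+4\le N-1$.

A union bound over $\Gamma$ gives the inequality in part 1. Letting $\varepsilon\to0$ shows that $H$ is almost surely the only candidate. By \eqref{eq:mod}, the receiver can apply $W(\mu)^{-1}$, run the algorithm of Section~\ref{sec:alg}, and divide the result by $e_\mu$.

For part 2, note that every compact set of area less than one lies in a finite union of closed dyadic squares of area less than one. There are countably many such unions $Q$. For each of them the exceptional event has probability zero, by Lemma~\ref{le:rand} with $\varepsilon\to0$.
\end{IEEEproof}

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:zak}]
Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$, and let
\[
\Xi=\sum_{\lambda\in\Lambda\cap\R}\delta_{(\lambda,\lambda')}
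\]
be the rotated Dirac comb on $\R^2$. Write $W(z,w)=W(z)\otimes W(w)$. In rotated coordinates $\Xi$ is the comb on $\Z^2$. Hence $W(\lambda,\lambda')\Xi=\chi(\lambda)\Xi$ with $\chi(\lambda)=\pm1$. Moreover, the map
\[
g\mapsto\langle g,W(z,w)\Xi\rangle
\]
is the Zak transform up to a smooth unimodular factor \cite[Ch.~8]{Gro}. It extends to a unitary map from $L^2(\R^2)$ onto $L^2(\cD)$, and every smooth function with compact support in the interior of $\cD$ is the image of a Schwartz function.

The orthogonal projection onto $\varphi$ equals $\int e^{-\pi|w|^2/2}W(w)\,dw$. Applied to the second variable of $\Xi$, it gives $x_*\otimes\varphi$. Therefore, as tempered distributions,
\[
(Hx_*)\otimes\varphi=\iint\eta(z)e^{-\pi|w|^2/2}\,W(z,w)\Xi\,dz\,dw .
\]
Split $\C^2$ into translates of $\cD$. By \eqref{eq:weyl},
\[
W(z+\lambda,w+\lambda')\Xi=\chi(\lambda)e^{-\pi i\im(z\bar\lambda+wp_\lambda)}W(z,w)\Xi .
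\]
Since $|w+\lambda'|^2=|w|^2+|p_\lambda|^2+2\operatorname{Re}(wp_\lambda)$, we obtain
\[
(Hx_*)\otimes\varphi=\int_\cD Y(z,w)\,W(z,w)\Xi\,dz\,dw .
\]
Here $Y\in L^1(\cD)$. The integrand is a sum over $\tilde\Lambda$-translates, so $|Y|$ is periodic. The properties of the Zak transform show that $Hx_*=0$ implies $Y=0$ a.e., and that $\|Hx_*\|=\|Y\|_{L^2(\cD)}$ if $Y\in L^2(\cD)$.

Now let $\eta\in L^2$ vanish outside a compact set $S$. The points $\lambda'$ with $z+\lambda\in S$ are separated, uniformly in $z$. The Cauchy--Schwarz inequality gives
\[
|Y(z,w)|^2\le C_S\sum_\lambda|\eta(z+\lambda)|^2e^{-\pi|w+\lambda'|^2/2}.
\]
The right side has integral $2C_S\|\eta\|^2$ over $\cD$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:rank}]
Suppose that the dimension is at most $r-1$. For $0\le k\le r$, let $\cV_k$ be the span over $\cM$ of the $f^\sigma$ with $a,b\le k$. It is also the span of the corresponding translates $f(\cdot-\sigma)$. Since $\dim\cV_0=1$, we have $\cV_k=\cV_{k+1}$ for some $k<r$. Then $\cV_k$ is invariant under translation by $1/N$ and by $i/N$. So the entries of its reduced row echelon basis have these two periods.

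Each entry is a quotient of two minors of a matrix with fewer than $r$ rows $f^\sigma$. Modulo $\Z[i]$, such a minor has at most $rNL$ poles. If it is nonzero, it has fewer zeros than poles, because its type is negative. The entry therefore has at most $2rNL<N^2$ poles modulo $\Z[i]$. A nonconstant meromorphic function with periods $1/N$ and $i/N$ has at least $N^2$. So all entries are constant.

The complex span of this constant basis contains all values of $f$. It is all of $\C^n$, because the components of $f$ are linearly independent. Hence $\dim\cV_k=n$.
\end{IEEEproof}

\end{document}
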